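\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\LP}{LP}

\begin{document}

\title[Integrality without clusters]{Relax, but round above dimension four:\\ integrality without clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear programming relaxation of $k$-median often has an integral optimum on data that contain no clusters. Awasthi, Bandeira, Charikar, Krishnaswamy, Villar and Ward observed this for samples from a single isotropic distribution and asked for an explanation. We show that the phenomenon has a critical dimension, which is four. For $n$ standard Gaussian points in $\RR^m$, with $m\ge4$ and $k\ge2$ fixed, the probability that the LP is integral tends to zero in every case but one. For $m=4$ and $k=2$ it stays bounded away from both $0$ and $1$. For two centers, the negative results hold for all sufficiently nondegenerate rotationally symmetric distributions, whether or not the relaxation is exact in the limit of infinitely many points. The threshold comes from a competition between the best nearly antipodal pair of data points and a fractional solution of small half-space discrepancy. The critical case rests on estimates without logarithmic loss for the near-minimizers of the empirical objective, and on a dual certificate that treats every competing center separately.
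\end{abstract}

\maketitle

\section{Introduction}

A convex relaxation is most useful when its optimal solution is feasible for the original problem. Nothing then has to be rounded, and the dual solution proves optimality. Most theorems that predict this behavior assume a planted solution, because knowing the answer in advance is what allows one to write down a dual certificate. In experiments, however, relaxations are often tight when nothing has been planted.

Awasthi et al.\ \cite{ABC} end their study of clustering relaxations with an extreme example. In their experiments the $k$-median LP is integral with high probability even when all the points come from one isotropic distribution. They single out integrality without a ground truth as an important problem, and the question also appears in Bandeira's list \cite[Section 9]{Ban}. In this paper we answer it for Gaussian data, for every number of centers and in every dimension from four on.

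\subsection{Clustering without clusters}
Let $P=\{x_1,\dots,x_n\}$ be an i.i.d.\ sample from a rotationally symmetric probability measure $\mu$ on $\RR^m$. The $k$-median LP is
\begin{equation}\label{LP}
\min\ \frac1n\sum_{p,q\in P}|p-q|\,z_{pq}\quad\text{subject to}\quad \sum_{p}z_{pq}=1,\quad 0\le z_{pq}\le y_p\le1,\quad\sum_p y_p=k .
\end{equation}
We refer to $p$ as a \emph{center} and to $q$ as a \emph{client}. The LP is \emph{integral} if it has an optimal solution with entries in $\{0,1\}$. We write $\pi_n$ for the probability of this event, and let $n\to\infty$ with $\mu$, $m$ and $k$ fixed.

\subsection{Prior work}
Integrality of LPs of the form \eqref{LP} for separated clusters was studied in \cite{ESV,NW,ABC}. Del Pia and Ma \cite{DM} found a counterexample to the most general recovery claim of \cite{ABC} and proved corrected conditions. They also noted the absence of any theory for LP relaxations once the clusters overlap. For a $k$-means LP, tightness and its failure are investigated in \cite{DKW}. For uniform points in a square, with $k$ growing with $n$, Ahn, Cooper, Cornu\'ejols and Frieze \cite{ACCF} showed that the value of \eqref{LP} is within $0.3$ percent of the optimum. Our question is finer, since it remains open after one knows that the relative gap tends to zero.

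Tightness without exact recovery was raised for semidefinite relaxations in \cite{BKS} and established for angular synchronization in \cite{BBS}. There the optimum is close to a planted signal. Here even its approximate position is decided by sampling noise.

\subsection{Our contribution}
Our main result is the following.

\begin{theorem}\label{thm:gauss}
Let $\mu$ be the standard Gaussian measure on $\RR^m$, with $m\ge4$, and let $k\ge2$. If $(m,k)=(4,2)$, then
\[0<\liminf_{n\to\infty}\pi_n\le\limsup_{n\to\infty}\pi_n<1 .\]
In every other case $\pi_n\to0$.
\end{theorem}

For $k\ge3$ a symmetry argument gives a gap that survives as $n\to\infty$. The substantial case is $k=2$, where we prove a general statement. It uses two conditions, defined in Section~\ref{sec:land}. \emph{Regularity} says that the best two centers for $\mu$ are antipodal, and are unique and nondegenerate up to rotation. \emph{Sphere dominance} says that the limiting LP has a strict dual certificate.

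\begin{theorem}\label{thm:main}
Let $k=2$ and let $\mu$ be regular.
\begin{enumerate}
\item[(i)] If $m\ge5$, then $\pi_n\to0$.
\item[(ii)] If $m=4$, then $\limsup\pi_n<1$.
\item[(iii)] If $m=4$ and $\mu$ satisfies sphere dominance, then $\liminf\pi_n>0$.
\end{enumerate}
\end{theorem}

The negative results also cover the uniform measure on a ball, which is the basic model of \cite{ABC}.

\begin{theorem}\label{thm:ball}
Let $\mu$ be uniform on the unit ball of $\RR^m$, with $m\ge4$, and let $k\ge2$. Then $\limsup\pi_n<1$. If $(m,k)\ne(4,2)$, then $\pi_n\to0$.
\end{theorem}

Theorems \ref{thm:gauss} and \ref{thm:ball} follow from Theorem~\ref{thm:main} together with Propositions \ref{prop:examples} and \ref{prop:three}.

\begin{remark}
The simulations displayed in \cite{ABC} use at most $50$ points in $\RR^3$, so they do not conflict with these results. We do not treat $m\le3$.
\end{remark}

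\subsection{Why dimension four?}
The following heuristic guides the proofs. The best two centers for $\mu$ are $\pm r\theta$, where the direction $\theta$ is arbitrary. Sampling noise selects a small cap of good directions, of radius $w$ say. Suppose that this cap and its antipode each contain $N$ data points close to the sphere of radius $r$, and reflect one set onto the other.

An integral solution picks one point from each set and pays their squared distance, which is at best about $w^2N^{-4/(m-1)}$. A fractional solution can spread its mass over both sets. It then pays only for their discrepancy with respect to half-spaces, and this costs about $w^2N^{-m/(m-1)}$. The exponents agree when $m=4$.

The second exponent is that of jittered sampling in discrepancy theory \cite{BC}. To decide the critical case, the size of the good cap must be known up to a constant factor. For this we combine rotation invariance, used much as stationarity is used by Molchan \cite{Mol}, with a two-sided change of measure of the kind in Pfister's proof of the Mermin--Wagner theorem \cite{Pfi}.

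\section{The landscape of the $2$-median objective}\label{sec:land}

Throughout, $m\ge4$, $D=m-1$, and $\mu$ is rotationally symmetric, with a bounded density and a finite exponential moment. Put
\[F(p,p')=\int\min(|q-p|,|q-p'|)\,d\mu(q).\]

\begin{definition}[Regularity]
The measure $\mu$ is regular if there are $r,c>0$ such that its density is bounded below by a positive constant near the sphere of radius $r$, and
\[F(p,p')\ge\min F+c\min\{1,\dist((p,p'),\mathcal O)^2\},\qquad\mathcal O=\{(r\theta,-r\theta):\theta\in S^D\}.\]
\end{definition}

Given $r$ and a unit vector $e$, define
\[\alpha(q)=\sqrt{|q|^2+r^2},\qquad C(t)=\int(\alpha(q)-|q-te|)_+\,d\mu(q).\]
This is the contribution function of \cite{ABC,DM}, with a threshold that depends on the client. The next condition is the analogue of center dominance in \cite{ABC}.

\begin{definition}[Sphere dominance]
A regular measure satisfies sphere dominance if there is $c>0$ such that $C(t)\le C(r)-c\min\{1,(t-r)^2\}$ for all $t\ge0$.
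\end{definition}

\begin{proposition}\label{prop:examples}
The standard Gaussian measure and the uniform measure on the unit ball are regular for every $m\ge4$. The standard Gaussian measure on $\RR^4$ satisfies sphere dominance.
\end{proposition}

The proof is in Appendix~\ref{app:examples}. From now on $\mu$ is regular, and $k=2$ unless stated otherwise.

\subsection*{Notation}
We write $\mu_n$ for the empirical measure, $\mu_ng=\int g\,d\mu_n$, and $\hat q=q/|q|$. The sphere carries its uniform probability measure $|\cdot|$, and $B(\theta,\ell)$ is the cap of angular radius $\ell$. Between directions, $\dist(\theta,\theta')=\arccos|\ip\theta{\theta'}|$. The symbols $\lesssim$ and $\asymp$ hide constants depending on $\mu$.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. With $L=\log^2n$, Bernstein's inequality gives
\begin{equation}\label{bern}
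|\mu_ng-\mu g|\le L\big(\|g\|_{L^2(\mu)}n^{-1/2}+\|g\|_\infty n^{-1}\big)\quad\text{w.o.p.}
\end{equation}
This holds simultaneously for polynomially many functions. By taking a net it extends, with an added error $1/n$, to the families below that are Lipschitz in a finite-dimensional parameter.

\subsection*{Reduced costs}
Given $y$, a client uses the nearest unit of mass. By duality its cost is
\begin{equation}\label{cy}
c_y(q)=\max_{a\in\RR}\Big[a-\sum_py_p(a-|p-q|)_+\Big].
\end{equation}
We put $\cost(y)=\mu_nc_y$. For a function $a$ on the clients, define the \emph{reduced cost} of $p\in\RR^m$ by
\[R^a(p)=\mu_n\big[a/2-(a-|p-\cdot|)_+\big].\]
Let $F_n$ be $F$ with $\mu_n$ in place of $\mu$, and let $I_{pp'}(q)$ be the interval with endpoints $|p-q|$ and $|p'-q|$. Then
\begin{equation}\label{dual}
\cost(y)\ge\sum_py_pR^a(p),\qquad F_n(p,p')=R^a(p)+R^a(p')+\mu_n\dist(a,I_{pp'}).
\end{equation}
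Write $R=R^\alpha$ and $f_\theta(q)=\min_\pm|q\pm r\theta|$, and abbreviate $F_n(\theta)=F_n(r\theta,-r\theta)=\mu_nf_\theta$. Since $\alpha(q)$ lies between the two distances $|q\pm r\theta|$,
\[F_n(\theta)=R(r\theta)+R(-r\theta).\]
Set $F_n^*=\min_\theta F_n(\theta)$ and $G(\theta)=F_n(\theta)-F_n^*$, and let $\theta^*$ be a minimizer.

The function $h_\theta(q)=\alpha(q)-|q-r\theta|$ equals $2r\ip\theta q/(\alpha(q)+|q-r\theta|)$. It therefore has the sign of $\ip\theta q$, and
\begin{equation}\label{zeta}
\zeta_\theta\le|h_\theta|\le4\zeta_\theta,\qquad\text{where }\ \zeta_\theta(q)=\frac{r|\ip\theta q|}{2\alpha(q)}\le\frac r2|\ip\theta{\hat q}| .
\end{equation}

\begin{lemma}\label{lem:basic}
We have $F(p,p')\le\min F+O(\dist((p,p'),\mathcal O)^2)$ and $C(t)\ge C(r)-O((t-r)^2)$. Moreover, w.o.p.:
\begin{enumerate}
\item[(a)] all sample points have norm at most $L$;
\item[(b)] $\mu_n\{\zeta_\theta\le u\}\lesssim u$ for all $\theta$ and all $u\ge n^{-1/2}$;
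\item[(c)] the functions $R(p)+C(|p|)$ and $F_n(p,p')-F(p,p')$ change by $O(Lu/\sqrt n+L/n)$ when their arguments, of norm at most $L$, move by at most $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H_\theta(p)=\int_{\ip\theta q>0}|q-p|\,d\mu$ has bounded Hessian. It is critical at $r\theta$, by axial symmetry and because $2H_\theta(t\theta)=F(t\theta,-t\theta)$. Now use $F(p,p')\le H_\theta(p)+H_{-\theta}(p')$ and $C(t)\ge\mu\alpha/2-H_\theta(t\theta)$, which are equalities at $(r\theta,-r\theta)$ and at $t=r$.

Part (a) follows from the exponential moment. Parts (b) and (c) follow from \eqref{bern}, because $\mu\{\zeta_\theta\le u\}\lesssim u\int\alpha/|q|\,d\mu\lesssim u$ and the integrands in (c) are Lipschitz in the centers.
\end{proof}

\subsection*{Scales}
Put $\sigma(\ell)=n^{-1/2}\ell^{3/2}$ and $\chi=1/(4D^2+5D+3)$, and define
\[w=n^{-(D+3)\chi},\qquad\rho=n^{-(3D+3)\chi},\qquad\delta=n^{-(D^2+2D+3)\chi},\qquad N=(w/\rho)^D .\]
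The relevant centers will lie within $\delta$ of the sphere of radius $r$, in a cap of radius $w$, at typical spacing $\rho$. The exponents are chosen so that
\begin{equation}\label{scales}
n\delta\rho^D=1,\qquad \sigma(w)=\frac{w\rho}N=\delta^2,\qquad\nu:=n^2w^D\delta^{m+1}=n^{-D^2(D-3)\chi}.
\end{equation}
We have $\delta\ll\rho\ll w$. Each of $1/n$, $\rho/\sqrt n$ and $N\rho/n$ is smaller than $\delta^2$ by a power of $n$. The quantity $\nu$ will count competitive integral solutions. It equals $1$ for $m=4$ and tends to $0$ for $m\ge5$.

\subsection*{Near-minimizers}
Call $\ell$ \emph{admissible} if it is within a factor $(\log n)^{O(1)}$ of $w$. Define
\[\cN_\ell=\{\theta:\ G(\theta')\le\sigma(\ell)\text{ for some }\theta'\in B(\theta,\ell)\},\qquad M_\ell=|\cN_\ell|/\ell^D .\]

\begin{theorem}\label{thm:near}
There is a constant $C_1$ such that, for admissible $\ell$, large $n$ and all $\Lambda\ge2$,
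\begin{align}
\PP(M_\ell>\Lambda)&\lesssim\Lambda^{-1/4},\label{upper}\\
\PP\Big(\frac1{|B(\theta^*,\ell)|}\int_{B(\theta^*,\ell)}G>C_1\sigma(\ell)\log\Lambda\Big)&\lesssim\Lambda^{-1/4}+o(1).\label{lower}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:near}. Both there and in the next section we use the following observation, which lets us work near $\theta^*$ although $\theta^*$ depends on the sample.

\begin{lemma}\label{lem:stable}
For every $C_0$ there is $K$ with the following property. For a fixed $\theta$ let
\[A(\theta,\ell,\Lambda)=\{\theta\in\cN_\ell,\ M_{K^2\ell}\le\Lambda\}.\]
There is an event of probability $O(\Lambda\ell^D)$ that contains every sample whose function $F_n(\cdot)$ on $S^D$ is uniformly within $C_0\sigma(\ell)$ of that of some sample in $A(\theta,\ell,\Lambda)$.
\end{lemma}

\begin{proof}
Mark the perturbed sample with a prime. Then $|G-G'|\le2C_0\sigma(\ell)$, so $\cN_\ell\subset\cN'_{K\ell}\subset\cN_{K^2\ell}$ for large $K$. By rotation invariance, the event $\{\theta\in\cN_{K\ell},\ |\cN_{K\ell}|\le\Lambda(K^2\ell)^D\}$ has probability at most $\Lambda(K^2\ell)^D$.
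\end{proof}

We fix $C_0\ge1$ as in Appendix~\ref{app:near}, and with it $K$.

\section{An integrality gap for the $k$-median LP relaxation}

We first construct a cheap fractional solution, and then count the pairs of points that can compete with it. If $Q$ differs from $P$ in boundedly many points, we define the LP value $\LP(Q)$ and the quantities $F_Q^*$, $G_Q$ as before, keeping the normalization $1/n$. Since $f_\theta(q)=|q|+O(1)$, we have $G_Q=G+O(1/n)$.

\begin{proposition}\label{prop:frac}
For every $\gamma>0$ there is $\Lambda$ such that the following holds with probability at least $1-\gamma$, for each fixed $J$ and large $n$. Every set $Q$ obtained from $P$ by deleting at most $J$ points and adding at most $J$ points satisfies $\LP(Q)\le F^*_Q+\Lambda\delta^2$.
\end{proposition}

\begin{proof}
\emph{Step 1: the construction.} Fix $\theta$ and choose $\asymp N$ disjoint caps $V_j\subset B(\theta,w)$ of radius $\rho$. The cells
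\[V_j^\pm=\{\pm t\omega:\ \omega\in V_j,\ |t-r|\le\delta\}\]
have equal measure $\asymp1/n$. Call $j$ \emph{full} if both of its cells meet $P$. W.o.p.\ the cells contain $\asymp N$ points in total. Conditioning on this number and using bounded differences, w.o.p.\ there are $N'\asymp N$ full indices.

For each full $j$ select the first sample point $p_j^\pm=\pm t_j^\pm\omega_j^\pm$ in each of the two cells, and give it mass $1/N'$. This defines a feasible $y$. Let $\mathcal F$ record the cell of every point and all other data except the directions $\omega_j^\pm$. Given $\mathcal F$, these directions are independent and uniform in their caps.

\emph{Step 2: the cost of one client.} Serve $q$ by the $N'$ selected points with the largest values of $x_p=\ip{\hat p}{\hat q}$. Write $h_p=\alpha(q)-|p-q|$. The resulting cost exceeds $\sum_py_p[\alpha(q)/2-(h_p)_+]$ by $1/N'$ times the sum of $|h_p|$ over the used points with $h_p<0$ and the unused points with $h_p>0$.

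By \eqref{zeta}, if $\zeta_{\hat p}(q)>\delta$ then $h_p$ has the sign of $x_p$ and $|h_p|\lesssim|x_p|$. Otherwise $|h_p|\lesssim\delta$. Lemma~\ref{lem:basic}(b) now gives
\begin{equation}\label{excess}
\cost(y)\le\sum_py_pR(p)+O(\delta^2+Z_\theta),\qquad Z_\theta=\mu_nW/N',
\end{equation}
where
\[W(q)=\int_0^\infty\Big[(\#\{p:x_p>s\}-N')_++(\#\{p:x_p<-s\}-N')_+\Big]ds .\]
If $|\ip\theta{\hat q}|>w$, then exactly $N'$ of the $x_p$ are positive and $W(q)=0$. This covers the selected points themselves. For every other client we claim that
\begin{equation}\label{W}
\EE[W(q)\mid\mathcal F]\lesssim\rho .
\end{equation}

By symmetry it suffices to treat the first term of $W$. Let $X_j=\ip{\omega_j^+}{\hat q}$ and $Y_j=\ip{\omega_j^-}{\hat q}$, which have the same law. Then
\[S(s):=\#\{p:x_p>s\}-N'=\sum_j\big(\one_{X_j>s}-\one_{Y_j\ge-s}\big).\]
Since $|X_j-Y_j|\le2\rho$, we have $S(s)\le0$ for $s>\rho$. Put
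\[b(s)=\sum_j\PP(|X_j|\le s),\qquad v=\sum_j\PP(X_j>0)\PP(X_j<0).\]
Then $S(s)$ has mean $-b(s)$ and variance at most $2v+b(s)$. Use the second central moment if $b(s)\le\sqrt v+1$, and the fourth otherwise. This gives
\[\EE S(s)_+\lesssim1+\min\{\sqrt v,\ v^2/b(s)^3\}.\]
Apply the $L^1$ Poincar\'e inequality on the cap $V_j$ to the truncation of $X_j$ to $[-s,s]$. It gives $s\,\PP(X_j>s)\PP(X_j<0)\lesssim\rho\,\PP(|X_j|\le s)$. Hence $b(s)\gtrsim sv/\rho$ for $s\le\rho$, and integration over $0<s<\rho$ proves \eqref{W}.

W.o.p.\ there are $O(nw)$ clients with $|\ip\theta{\hat q}|\le w$. So $\EE[Z_\theta\mid\mathcal F]\lesssim w\rho/N=\delta^2$ on an $\mathcal F$-measurable event of overwhelming probability.

\emph{Step 3: the choice of $\theta$.} Redrawing the $\omega_j^\pm$ changes $F_n(\cdot)$ by $O(N\rho/n)=o(\sigma(w))$. Let $A=A(\theta,w,\Lambda_1)$. By Lemma~\ref{lem:stable}, the event $\{\PP(A\mid\mathcal F)>0\}$ has probability $O(\Lambda_1w^D)$. Markov's inequality, applied conditionally on $\mathcal F$, gives
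\[\PP(A,\ Z_\theta>\Lambda_1^2\delta^2)\lesssim w^D/\Lambda_1 .\]
Sum this over a $w$-net of $O(w^{-D})$ directions and use \eqref{upper}. With probability $1-O(\Lambda_1^{-1/4})$, a net point $\theta$ within $w$ of $\theta^*$ has $Z_\theta\le\Lambda_1^2\delta^2$.

By Lemma~\ref{lem:basic}, $R(p_j^+)+R(p_j^-)\le F_n(\omega)+O(\delta^2)$ for every $\omega\in V_j$. The full caps fill a constant fraction of $B(\theta^*,2w)$, and $G\ge0$. Therefore $\sum_py_pR(p)-F_n^*$ is at most $O(\delta^2)$ plus a constant times the mean of $G$ on $B(\theta^*,2w)$. Together with \eqref{lower} and \eqref{excess}, this proves the proposition for $Q=P$.

\emph{Step 4: changing a few points.} If a selected point is deleted, discard its index $j$ and renormalize $y$. This changes $W(q)$ by $O(\rho)$, and only for clients within angle $O(\rho)$ of being orthogonal to $V_j$. So $Z_\theta$ changes by $o(\delta^2)$, and the bound on $\sum_py_pR(p)-F_n^*$ changes by a factor $1+o(1)$. Finally, adding or deleting a client changes $\cost(y)-F^*_n$ by $O(1/n)$, since $c_y(q)=|q|+O(1)$.
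\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $\lambda\ge1$ let $\Omega_\lambda(Q)$ be the set of pairs $(p,p')\in\RR^m\times\RR^m$ such that, for some $\theta$,
\[G_Q(\theta)\le\lambda\delta^2,\qquad|p-r\theta|\le\lambda\delta,\qquad|p'+r\theta|\le\lambda\delta .\]
Let a pair of sample points be at distance $u$ from $\mathcal O$, with nearest point $(r\theta,-r\theta)$. Regularity and Lemma~\ref{lem:basic} give
\[F_n(p,p')\ge F_n(\theta)+\tfrac c2\min(1,u^2)-o(\delta^2).\]
So for every $\Lambda$ there is $\lambda$ such that, w.o.p.,
\begin{equation}\label{needpair}
\text{if the LP is integral and }\LP(P)\le F_n^*+\Lambda\delta^2,\text{ then $P$ contains a pair from }\Omega_\lambda(P).
\end{equation}

Put $U_\lambda(Q)=n^2\mu^{\otimes2}(\Omega_\lambda(Q))$. If $(p,p')\in\Omega_\lambda(P)$, then $\hat p\in\cN_{\lambda w}$, $\big||p|-r\big|\le\lambda\delta$ and $|p+p'|\le2\lambda\delta$. By \eqref{scales} and \eqref{upper}, $U_\lambda(P)/\nu$ is bounded in probability.

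If $Q$ and $Q'$ differ in boundedly many points, then $\Omega_\lambda(Q)\subset\Omega_{\lambda+1}(Q')$ for large $n$. Leaving out each pair in turn and conditioning on the other points, we obtain
\begin{equation}\label{first}
\EE\big[\#\{\text{pairs of $P$ in }\Omega_\lambda(P)\};\ U_{\lambda+2}(P)\le\Lambda'\nu\big]\le\Lambda'\nu .
\end{equation}
For $m\ge5$ we have $\nu\to0$, so with probability tending to one there is no such pair. Proposition~\ref{prop:frac} and \eqref{needpair} give $\limsup\pi_n\le\gamma$ for every $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Now $\nu=1$. Take $\Lambda$ from Proposition~\ref{prop:frac} with $\gamma=1/10$, and then $\lambda$ from \eqref{needpair}. By \eqref{first} we can choose $\Lambda'$ and then $J$ so that, with probability at least $1/2$, three things hold:
\begin{itemize}
\item the conclusion of Proposition~\ref{prop:frac}, with $2J$ in place of $J$;
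\item $U_{\lambda+3}(P)\le\Lambda'$;
\item $P$ contains at most $J$ pairs from $\Omega_{\lambda+1}(P)$.
\end{itemize}

Call a set $Q$ \emph{blocked} if $U_{\lambda+2}(Q)\le\Lambda'$ and, for every $Q'\supset Q$ with at most $2J$ extra points, $\LP(Q')\le F^*_{Q'}+\Lambda\delta^2$ and no pair of $Q$ lies in $\Omega_\lambda(Q')$. On the event above, delete from $P$ a maximal family of disjoint pairs from $\Omega_{\lambda+1}(P)$. The remaining set $Q$ is blocked, and the deleted pairs lie in $\Omega_{\lambda+2}(Q)$. A union bound over their indices gives
\[\frac12\le\sum_{j=0}^Jn^{2j}\Big(\frac{\Lambda'}{n^2}\Big)^j\,\PP\big(\{x_1,\dots,x_{n-2j}\}\text{ is blocked}\big).\]
So for some $j\le J$ the last probability is at least a positive constant independent of $n$. With probability $1-o(1)$, none of the other $2j$ points is within $\lambda\delta$ of the sphere of radius $r$. When both events occur, \eqref{needpair} shows that the LP is not integral.
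\end{proof}

With more centers, the gap does not even tend to zero. The following is proved in Appendix~\ref{app:three}.

\begin{proposition}\label{prop:three}
Let $m\ge4$ and $k\ge3$, and let $\mu$ be standard Gaussian or uniform on the unit ball. There is $c>0$ such that, with probability tending to one, the $k$-median optimum exceeds the value of \eqref{LP} by at least $c$.
\end{proposition}

\section{Integrality for the $k$-median LP relaxation in dimension four}

In this section $m=4$, so that $w=n^{-1/9}$, $\rho=w^2$ and $\delta=w^3$. We begin with a deterministic condition, which says that an approximate certificate with enough slack can be made exact.

\begin{lemma}\label{lem:exact}
Let $p_1,p_2\in P$ and $\gamma\ge0$. Suppose that a function $a$ satisfies
\[F_n(p_1,p_2)\le R^a(p_1)+R^a(p_2)+\gamma,\qquad|R^a(p_1)-R^a(p_2)|\le\gamma,\]
and $R^a(p)>\max_iR^a(p_i)+3\gamma$ for every other $p\in P$. Then the indicator of $\{p_1,p_2\}$ is the unique optimal $y$ in \eqref{LP}.
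\end{lemma}

\begin{proof}
Each $R^a(p)$ is $\frac12$-Lipschitz as a function of $a\in L^1(\mu_n)$. Project each $a(q)$ onto $I_{p_1p_2}(q)$. By \eqref{dual} this moves $a$ by at most $\gamma$, so the two reduced costs now differ by at most $2\gamma$. Say $R^a(p_1)\le R^a(p_2)$.

On the cluster of $p_1$, lower $a$ continuously toward $|p_1-\cdot|$. A change of norm $u$ reduces $R^a(p_2)-R^a(p_1)$ by $u$. At the end of this path $R^a(p_1)=\mu_na/2\ge R^a(p_2)$, so we may stop when the two are equal. In total $a$ has moved by at most $3\gamma$. Now $p_1$ and $p_2$ both have reduced cost $F_n(p_1,p_2)/2$, and every other point has a larger one. The claim follows from \eqref{dual}.
\end{proof}

The function $\alpha$ is far from meeting this condition, since about $n^{1/3}$ points can compete with the best pair. Call $p\in P$ a \emph{candidate} if $\big||p|-r\big|\le\delta$ and $G(\hat p)\le\delta^2$. Let $\mathcal S(\Lambda,\kappa)$ be the event that $M_{4w}\le\Lambda$ and that the directions of any two candidates are at distance at least $2\kappa\delta$. On this event the reduced costs of all candidates can be raised at once.

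\begin{proposition}\label{prop:cert}
Assume sphere dominance, and fix $\Lambda$ and $\kappa$. There are $c_2,C_2>0$ such that, for each fixed $\eta\in(0,1)$, the following holds on $\mathcal S(\Lambda,\kappa)$ outside an event of probability $o(1)$. For every direction $\theta_0$ at distance at least $2\kappa\delta$ from those of all candidates, there are functions $a:P\to\RR$ and $\Psi:S^3\to[-2,2]$ such that:
\begin{enumerate}
\item[(a)] $\Psi$ is $(C_2/\delta)$-Lipschitz, $\Psi(\pm\theta_0)=0$, and $\Psi(\hat p)=1$ for every candidate $p$;
\item[(b)] for all $\theta$ and all $0\le t\le L$,
\[c_2\min\{1,(t-r)^2\}-C_2\eta^2\delta^2\le R^a(t\theta)-\tfrac12F_n(\theta)-\eta\delta^2\Psi(\theta)\le C_2(t-r)^2+C_2\eta^2\delta^2 .\]
\end{enumerate}
\end{proposition}

The point is that the gain is linear in $\eta$ while the error is quadratic. The proof is in Appendix~\ref{app:cert}. We attach to each candidate a perturbation of $\alpha$ that is supported near the equator orthogonal to it. Each client lies near many of these equators, but the perturbations carry independent random signs and largely cancel.

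\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Choose $\Lambda$ so that $\PP(M_{4w}>\Lambda)<1/10$. Leave out pairs as in \eqref{first}. On $\{M_{4w}\le\Lambda\}$, the expected number of pairs of candidates at distance less than $2\kappa\delta$ is
\[O\big(n^2\cdot\Lambda w^3\delta\cdot(\kappa\delta)^3\delta\big)=O(\Lambda\kappa^3).\]
So we can fix $\kappa$ with $\PP(\mathcal S(\Lambda,\kappa))>4/5$. Let $\eta$ be small in terms of $\mu$, $\Lambda$ and $\kappa$.

Apply \eqref{lower} with $\ell$ a sufficiently small constant multiple of $w$. With probability at least $9/10$, the set $\{G\le\eta^2\delta^2\}$ contains half of $B(\theta^*,\ell)$. On $\mathcal S(\Lambda,\kappa)$ the set $\{G\le\delta^2\}$ is covered by $O(\Lambda)$ caps of radius $w$, so w.o.p.\ there are $O(\Lambda N)$ candidates. The directions within $2\kappa\delta$ of them have measure $O(\Lambda N\delta^3)=o(w^3)$. Thus, with probability at least $1/2$, there is a set of measure at least $c(\eta)w^3$ of directions $\theta_0$ for which $G(\theta_0)\le\eta^2\delta^2$ and Proposition~\ref{prop:cert} applies.

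Take such a $\theta_0$, and add to $P$ two points with $|p_1-r\theta_0|\le\eta\delta$ and $|p_2+r\theta_0|\le\eta\delta$. Set $a=\alpha$ at these points. As clients they change all costs by $O(1/n)$. Lemma~\ref{lem:basic} and Proposition~\ref{prop:cert} give
\[R^a(p_i)=\tfrac12F_n^*+O(\eta^2\delta^2),\qquad F_n(p_1,p_2)\le F_n^*+O(\eta^2\delta^2),\]
with constants independent of $\eta$. Every candidate has $R^a(p)\ge\frac12F_n^*+(\eta-O(\eta^2))\delta^2$. Every other point of $P$ has $R^a(p)\ge\frac12F_n^*+(\min\{c_2,\frac12\}-O(\eta))\delta^2$. For small $\eta$, Lemma~\ref{lem:exact} shows that $\{p_1,p_2\}$ is the unique optimum for the enlarged sample.

The pairs $(p_1,p_2)$ obtained in this way have $\mu^{\otimes2}$-measure at least $c'(\eta)w^3\delta^5=c'(\eta)n^{-2}$. In a sample of $n+2$ points, any given pair of indices is therefore the unique optimum with probability at least $c'(\eta)/(2n^2)$. These $\binom{n+2}2$ events are disjoint, so $\pi_{n+2}\ge c'(\eta)/4$.
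\end{proof}

\section{Conclusions and future work}

On a single Gaussian, four is the largest dimension in which the $k$-median LP with $k\ge2$ can be integral with nonvanishing probability, and even there it is not integral with high probability. In particular, an exact limiting relaxation does not imply exactness on large samples. In dimension four the outcome is decided by cost differences of order $n^{-2/3}$.

We have not shown that $\pi_n$ converges in the critical case. We expect that it does, and that the limit compares the lowest point of a Poisson process with the value of a variational problem in a random potential. The decay above the critical dimension may be slow, since $\nu=n^{-16/87}$ for $m=5$. It would be useful to know the sample sizes at which it becomes visible. It is also natural to ask whether other relaxations with a continuous family of optimal solutions have a critical dimension.

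\appendix

\section{Proof of Theorem \ref{thm:near}}\label{app:near}

\emph{Step 1: moving points along meridians.} Fix $\theta$. Let $\varphi=\arcsin\ip\theta{\hat q}$ be the latitude of $q$, and let $U$ be its distribution function. A \emph{profile at scale $\ell$} is a function $\psi(|q|,\varphi)$ with $|\psi|\le1$ that vanishes for $|\varphi|>\ell$ and has mean zero on every sphere about the origin. Put
\[\tau=(n\ell)^{-1/2},\qquad\xi_\theta=\tau\sum_i\psi(x_i).\]
Let $T$ preserve radius and longitude, and replace $\varphi$ by the solution $\varphi'$ of
\[U(\varphi')=U(\varphi)+\tau\int_{-\pi/2}^{\varphi}\psi\,dU .\]
Then $T$ is a bijection with Jacobian $1+\tau\psi$ relative to $\mu$. It moves only points with $|\varphi|\le\ell$, and moves them by an angle $O(\tau\ell)$.

Let $\mathcal E$ be the event in Lemma~\ref{lem:basic}(b). On $\mathcal E$ only $O(n\ell)$ sample points move. For fixed $|q|$, the function $f_{\theta'}(q)$ is $r$-Lipschitz in the direction of $q$. So applying $T$ to the sample changes $F_n(\cdot)$ by at most $C_0\tau\ell^2=C_0\sigma(\ell)$, and this defines $C_0$. Also $\prod_i(1+\tau\psi(x_i))\gtrsim e^{\xi_\theta}$ on $\mathcal E$. For every event $A\subset\mathcal E$ we get
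\begin{equation}\label{shift}
\EE[e^{\xi_\theta};A]\lesssim\PP(TA).
\end{equation}
Applying this to $\psi$ and $-\psi$ and using Lemma~\ref{lem:stable},
\begin{equation}\label{expmom}
\EE\big[e^{|\xi_\theta|};\ A(\theta,\ell,\Lambda)\cap\mathcal E\big]\lesssim\Lambda\ell^D .
\end{equation}

\emph{Step 2: a perturbation that favors $\theta$.} Take $\psi=1$ for $|\varphi|\le\ell_0$ and $\psi=-1$ for $\ell_0<|\varphi|\le\ell$, where $\ell_0\sim\ell/2$ makes the mean zero. Then $T$ pushes points away from the equator. Let $\Delta(\theta')=\mu(f_{\theta'}\circ T-f_{\theta'})$. We claim that, for some $c>0$,
\begin{equation}\label{bump}
\Delta(\theta)\le-c\sigma(\ell),\qquad\operatorname{Lip}\Delta\lesssim\frac{\sigma(\ell)}\ell,\qquad|\Delta(\theta')|\lesssim\sigma(\ell)\Big(\frac\ell{\dist(\theta,\theta')}+\ell^{1/2}\Big).
\end{equation}
The first bound holds because $f_\theta=(\alpha^2-2r|q||\sin\varphi|)^{1/2}$ and a set of measure $\asymp\ell$ moves by an angle $\asymp\tau\ell$. The second holds because $T_*\mu-\mu$ has total variation $O(\tau\ell)$.

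For the third, condition on radius and longitude. On the resulting arc $|\varphi|\le\ell$, the measure $T_*\mu-\mu$ is even and has mass zero, so it annihilates affine functions of $\varphi$. Every arc contributes $O(\tau\ell^2)$. If the arc avoids $\theta'^\perp$ and $\big||q|-r\big|\ge\ell^{1/2}$, then $f_{\theta'}$ has second derivative $O(\ell^{-1/2})$ along it, and the contribution is $O(\tau\ell^{5/2})$. The remaining arcs have probability $O(\ell/\dist(\theta,\theta')+\ell^{1/2})$. This proves \eqref{bump}.

By \eqref{bern}, w.o.p.\ the actual change in $F_n(\theta')$ is $\Delta(\theta')+o(\sigma(\ell))$ for all $\theta'$.

\emph{Step 3: proof of \eqref{upper}.} Use the perturbation of Step 2 at scale $K_1\ell$, where $K_1$ is a large constant. Put $K_2=K^2K_1$. Let $A$ be the event $\{\theta\in\cN_\ell,\ M_{K_2\ell}\le\Lambda\}$, intersected with the two events of overwhelming probability above.

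By \eqref{bump}, $T$ lowers $F_n$ by at least $\frac{3c}4\sigma(K_1\ell)$ on $B(\theta,\ell)$. Beyond some distance $O(\ell)$ from $\pm\theta$, it changes $F_n$ by at most $\frac c4\sigma(K_1\ell)$. Also $\sigma(\ell)<\frac c4\sigma(K_1\ell)$. So for a sample in $TA$, all minimizers lie within $O(\ell)$ of $\pm\theta$. Rotation invariance gives $\PP(TA)\lesssim\ell^D$. By Cauchy--Schwarz, \eqref{shift} and \eqref{expmom},
\[\PP(A)^2\le\EE[e^{\xi_\theta};A]\ \EE[e^{-\xi_\theta};A]\lesssim\ell^D\cdot\Lambda\ell^D .\]
Integration over $\theta$ gives $\EE[M_\ell;\,M_{K_2\ell}\le\Lambda]\lesssim\sqrt\Lambda$. Replacing $\Lambda$ by $\Lambda^{3/2}$ and using Markov's inequality,
\[\PP(M_\ell>\Lambda)\le\PP(M_{K_2\ell}>\Lambda^{3/2})+O(\Lambda^{-1/4}).\]
Iterate this inequality. After $O(\log\log n)$ steps the threshold exceeds $n$, and the remaining probability is zero because $M_\ell\le\ell^{-D}\le n$. All scales used are admissible, and the errors sum to $O(\Lambda^{-1/4})$.

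\emph{Step 4: decomposition into profiles.} Let $\cA_u$ be the operator that averages over caps of radius $u$. These operators commute. The kernel of $\cA_\ell^2$ is $\gtrsim\ell^{-D}$ within distance $\ell$, and $G\ge0$. So for \eqref{lower} it is enough to bound $\cA_\ell^2G(\theta^*)$. With $u_i=2^{-i}\ell$ and $J=\lceil20\log_2\log n\rceil$,
\begin{equation}\label{tele}
\cA_\ell^2G(\theta^*)=(\cA_{u_J}^2-I)F_n(\theta^*)+\sum_{i<J}(\cA_{u_i}+\cA_{u_{i+1}})(\cA_{u_i}-\cA_{u_{i+1}})F_n(\theta^*).
\end{equation}

Consider a difference of two rotation invariant averages of radius at most $u$, applied to $F_n$ at $\theta$. It has the form $\mu_ng$, where $g$ depends only on $(|q|,\varphi)$, has mean zero on spheres, and satisfies $|g|\lesssim u$. For $|\varphi|>u$, Taylor expansion gives $|g|\lesssim u^2(1+1/f_\theta)$, and $1/f_\theta\in L^2(\mu)$. So if $g^0=g\one_{|\varphi|\le u}$, then $\|g^0\|_2\lesssim u^{3/2}$ and $\|g-g^0\|_2\lesssim u^2$. By \eqref{bern}, the first term in \eqref{tele} is $o(\sigma(\ell))$ w.o.p.

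For the $i$th summand take $u=u_i$. Let $b(|q|)=O(u^2)$ be the spherical mean of $g^0$. Let $e_j$ be the indicator of $\{|\varphi|\le2^ju\}$, normalized to have mean one. Then
\[g=(g^0-be_0)+\sum_{j=1}^Jb\,(e_{j-1}-e_j)+(be_J+g-g^0).\]
For $0\le j\le J$, the $j$th term is $O(2^{-j}u)$ times a profile at scale $2^ju$. Denote its statistic by $\xi^{ij}_\theta$. The last term has mean zero and $L^2$ norm $O(2^{-J/2}u^{3/2})$, so w.o.p.\ its empirical mean is at most $\sigma(u)$ in absolute value. By Fubini's theorem, w.o.p.\ and outside a set of $\theta$ of measure $n^{-\omega(1)}$,
\begin{equation}\label{coef}
|(\cA_{u_i}-\cA_{u_{i+1}})F_n(\theta)|\lesssim\sigma(u_i)\Big(1+\sum_{j=0}^J2^{-j/2}|\xi_\theta^{ij}|\Big).
\end{equation}
The left side is bounded, so the exceptional set is negligible in \eqref{tele}.

\emph{Step 5: proof of \eqref{lower}.} Put $v=2^ju_i$ and $\Lambda_{ij}=2^{i+j}\Lambda$. Integrate \eqref{expmom} over $\theta$, and apply \eqref{upper} and Markov's inequality. Outside an event of probability $O(\Lambda_{ij}^{-1/4})$,
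\[\int_{\cN_v}\exp|\xi_\theta^{ij}|\,d\theta\le\Lambda_{ij}^2v^D .\]
These failure probabilities sum to $O(\Lambda^{-1/4})$. We have $B(\theta^*,u_i)\subset\cN_v$. By Jensen's inequality, the means of $|\xi^{ij}_\theta|$ on $B(\theta^*,u_i)$ and on $B(\theta^*,u_{i+1})$ are $O(\log\Lambda+i+j)$. Now \eqref{tele} and \eqref{coef} give
\[\cA_\ell^2G(\theta^*)\lesssim\sigma(\ell)\sum_{i,j\ge0}2^{-3i/2-j/2}(\log\Lambda+i+j)\lesssim\sigma(\ell)\log\Lambda .\]
This completes the proof.\qed

\section{Proof of Proposition \ref{prop:cert}}\label{app:cert}

Implied constants may now depend on $\Lambda$ and $\kappa$, but not on $\eta$. We condition on the \emph{unsigned sample}, that is, on the pairs $\{\pm x_i\}$. It determines $G$, the indices of the candidates and the event $\mathcal S(\Lambda,\kappa)$. The signs of the points remain independent and uniform.

We will take $a=\alpha+s$, where $s=s_0+s_1+s_2$ and $|s|\lesssim\delta\log n$ on $P$. Estimates involving a direction $\theta$ are proved on a net of mesh $n^{-10}$. They extend to all $\theta$ with error $o(\delta^2)$, by Lemma~\ref{lem:basic}(b) and Lipschitz continuity.

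\emph{Step 1: linearization.} The integrand of $R^a(p)$ equals $\frac12(d-|a-d|)$, where $d=|p-q|$. For $p=t\theta$ and $u=|t-r|$, \eqref{zeta} gives
\[\big|R^{\alpha+s}(p)-R(p)+\tfrac12\mu_n[s\sgn\ip\theta\cdot]\big|\le\mu_n\big[|s|\one_{\zeta_\theta\le|s|+u}\big].\]
Fix $\beta\in(0,1)$, and separate the clients with $|s|\le\beta u$ from the others. The right side is at most
\[O(\beta)\min(1,u^2)+\mathcal L_\theta+o(\delta^2),\qquad\text{where }\ \mathcal L_\theta=\mu_n(3|s|-\beta\zeta_\theta)_+ .\]
By sphere dominance and Lemma~\ref{lem:basic}, $R(t\theta)-R(r\theta)$ lies between $\frac c2\min(1,u^2)-o(\delta^2)$ and $O(u^2)+o(\delta^2)$. Choose $\beta$ small in terms of $\mu$. Next,
\[R(r\theta)=\tfrac12F_n(\theta)+\frac1n\sum_{q\in P}o_q(\theta),\qquad o_q(\theta)=-\tfrac12\big[h_\theta(q)_+-h_{-\theta}(q)_+\big].\]
It is therefore enough to arrange that, for all $\theta$,
\begin{equation}\label{goal}
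\tfrac12\mu_n[s\sgn\ip\theta\cdot]=\frac1n\sum_{q\in P}o_q(\theta)-\eta\delta^2\Psi(\theta)+o(\delta^2),\qquad\mathcal L_\theta\lesssim\eta^2\delta^2 .
\end{equation}

\emph{Step 2: the hemispherical transform.} Put $\mathcal H\psi(\theta)=\int_{S^3}\psi(\omega)\sgn\ip\theta\omega\,d\omega$. This is a classical transform (see \cite{Rub}), and on $S^3$ it has an elementary inverse.

Let $\psi$ be an odd function of the latitude $\varphi$ about an axis $e$, and put $x=\tan\varphi$. Let $\theta$ make an angle $\arctan v$ with $e$. The latitude has density $\frac2\pi\cos^2\varphi$, and a coordinate of a uniform point of $S^2$ is uniform on $[-1,1]$. Hence
\[v\,\mathcal H\psi(\theta)=\frac4\pi\int_0^\infty\psi\,\frac{\min(x,v)}{(1+x^2)^2}\,dx .\]
Given a target $g(v)$, put $b(v)=vg(v)$. If $b'(\infty)=0$, then
\begin{equation}\label{invert}
\psi=-\tfrac\pi4(1+x^2)^2b''(x)
\end{equation}
satisfies $\mathcal H\psi=g$ on the hemisphere about $e$. The function $\mathcal H\psi$ is odd. We regard functions on $S^3$ as functions of $q$ through $\hat q$.

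\emph{Step 3: removing the odd part.} Apply \eqref{invert} to $o_q$, with axis $\hat q$. Thus $g=-\frac12(\alpha(q)-d)$, where $d=|q-r\theta|$. For $v\le1$ we have $|g'|\lesssim1$, $|g''|\lesssim1+1/d$ and $d\gtrsim v$, so $|b''|\lesssim1$. For $v\ge1$,
\[b=-\frac{r|q|}{\alpha(q)+d}\cdot\frac v{\sqrt{1+v^2}}\]
is a smooth function of $1/v\in[0,1]$, uniformly in $q$. So $b'(\infty)=0$ and $|b''|\lesssim v^{-3}$. The inverse transform is therefore $O(1/\cos\varphi)$. Set it to zero where $\cos\varphi<n^{-1/2}$, and call the result $\psi_q$. Then
\[\|\psi_q\|_2\lesssim1,\qquad\|\psi_q\|_\infty\lesssim\sqrt n,\qquad\mathcal H\psi_q=o_q+O(1/n).\]

Let $s_0=\frac2n\sum_{q\in P}\psi_q$. The value $\psi_q(\omega)$ is odd in both $q$ and $\omega$. By \eqref{bern}, conditionally on the point of evaluation, $|s_0|\lesssim L/\sqrt n=o(\delta)$ on $P$ w.o.p. In the same way, each error $(\mu_n-\mu)[\psi_{x_i}\sgn\ip\theta\cdot]$ is $O(L/\sqrt n)$ w.o.p. This error changes sign with $x_i$ and does not depend on the signs of the other points. Hoeffding's inequality over the signs gives
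\[\tfrac12\mu_n[s_0\sgn\ip\theta\cdot]=\frac1n\sum_{q\in P}o_q(\theta)+O(L^2/n)\quad\text{w.o.p.}\]

\emph{Step 4: one bump for each candidate.} Fix a smooth $g_0:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Apply \eqref{invert} to $g_0(\cdot/v)$ with axis $e$, for small $v$. We obtain a smooth function $\psi_{e,v}$, supported on $|\ip e\omega|\le v$, with $|\psi_{e,v}|\lesssim1/v$. Its transform equals $1$ at $e$, is bounded by $1$, is $O(1/v)$-Lipschitz, and vanishes where $\dist(e,\theta)\ge v$.

Let $\theta_i$ be the directions of the candidates. Let $v_i$ be the largest number $2^{-j}\rho$, $j\ge0$, that is at most half the distance from $\theta_i$ to the nearest other one. Thus $v_i\ge\kappa\delta/2$. Put $\Psi_1=\sum_i\mathcal H\psi_{\theta_i,v_i}$ and
\[s_1=-2\eta\delta^2\sum_i\psi_{\theta_i,v_i},\qquad s_2=2\eta\delta^2\Psi_1(\theta_0)\psi_{\theta_0,\kappa\delta},\qquad\Psi=\Psi_1-\Psi_1(\theta_0)\mathcal H\psi_{\theta_0,\kappa\delta}.\]
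The terms of $\Psi_1$ have disjoint supports. So part (a) of the proposition holds, and $|s_2|\lesssim\eta\delta$.

By \eqref{bern}, $|(\mu_n-\mu)[\psi_{e,v}\sgn\ip\theta\cdot]|\lesssim L/\sqrt{n\delta}$ for all $e$ and all widths $v$ in use. There are $O(N)$ candidates, and their errors again carry independent signs. So the sum of these errors is $O(L^2\sqrt{N/(n\delta)})=o(1)$ w.o.p. Together with Step 3, this proves the first half of \eqref{goal}.

\emph{Step 5: counting candidates.} Put $v_*=w^{5/2}$, so that $\delta\ll v_*\ll\rho$. We claim that, outside an event of probability $o(1)$, for all directions $\theta$ and $\omega$:
\begin{gather}
\#\{i:\dist(\theta_i,\theta)\le v_*\}\le5,\qquad\sum_{\dist(\theta_i,\theta)>v_*}\dist(\theta_i,\theta)^{-2}\lesssim Lw\delta^{-2},\label{count1}\\
\sum_iv_i^{-2}\one_{|\ip{\theta_i}\omega|\le v_i}\lesssim\delta^{-2}.\label{count2}
\end{gather}
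Call a sample point a \emph{shell point} if its norm is within $\delta$ of $r$. The number of shell points with direction in a given ball of radius $v$ is binomial, with mean $O((v/\rho)^3)$. The expected number of sets of six shell points of diameter at most $2v_*$ is $O(n\delta(v_*/\rho)^{15})=O(n^{-1/6})$. This gives the first bound in \eqref{count1}.

W.o.p.\ every ball of radius $v\ge\rho$ contains $O(L(v/\rho)^3)$ shell directions. Treat separately the distances below $\rho$, those between $\rho$ and $w$, and those above $w$. The sum in \eqref{count1} is then $O(Lv_*^{-2}+Lw\rho^{-3}+Nw^{-2})=O(Lw^{-5})$, as claimed.

For \eqref{count2}, recall that the candidates lie in $O(1)$ caps of radius $w$. Fix a cap, a direction $\omega$ and a width $v=2^{-j}\rho$. The caps and directions may be taken from polynomial nets. The part of the cap within $O(v)$ of $\omega^\perp$ is covered by $O((w/v)^2)$ balls of radius $v$ with bounded overlap. For $v=\rho$ it contains $O((w/\rho)^2)=O(\rho^2/\delta^2)$ shell directions w.o.p., which suffices.

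For $v<\rho$, a candidate with $v_i=v$ has another within distance $4v$. So the number of relevant candidates is at most $\sum Y\one_{Y\ge2}$, where $Y$ runs over the numbers of shell directions in the concentric balls of radius $5v$. Split these balls into $O(1)$ families of disjoint balls. With $z=1+\frac12\log(\rho/v)$,
\[\EE\exp(zY\one_{Y\ge2})\le1+\sum_{j\ge2}\frac{(e^z\EE Y)^j}{j!}\le1+O\big((v/\rho)^5\big).\]
Multinomial counts are negatively associated \cite{JP}. So the exponential moment of the sum over one family is at most the product of these moments. We have $(w/v)^2(v/\rho)^5=v^3/(\delta^2\rho)$. Markov's inequality and a union bound show that the number of relevant candidates is
\[O\Big(\frac{v^3}{\delta^2\rho}+\frac{\log n}z\Big).\]
Divide by $v^2$ and sum over the dyadic $v\ge\kappa\delta/2$. The first term gives $O(\delta^{-2})$. So does the second, because $z\gtrsim\log n$ for $v\le v_*$, while $v_*^{-2}\log n=o(\delta^{-2})$. This proves \eqref{count2}.

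\emph{Step 6: the quadratic error.} Fix $\theta$, and let $s'$ be the part of $s_1$ that comes from candidates with $\dist(\theta_i,\theta)>v_*$. By \eqref{count1}, $|s|\le|s'|+C_3\eta\delta$ on $P$ for a constant $C_3$, whatever the choice of $\theta_0$.

For a fixed unsigned client, $|s'(q)|$ is the absolute value of a sum with independent random signs. By \eqref{count2} this sum has variance $O(\eta^2\delta^2)$. Hoeffding's inequality gives $|s|\lesssim\delta\log n$ on $P$ w.o.p. Hence
\[\mathcal L_\theta\le\mathcal L':=\mu_n\big[(3|s'|+3C_3\eta\delta-\beta\zeta_\theta)_+\one_{\zeta_\theta\le L\delta}\big].\]
The same inequality and Lemma~\ref{lem:basic}(b) bound the mean of $\mathcal L'$ over the signs by
\[O(\eta\delta)\,\mu_ne^{-c\zeta_\theta/(\eta\delta)}\lesssim\eta^2\delta^2 .\]

It remains to show that $\mathcal L'$ is concentrated. The projection of the uniform measure on $S^3$ to a plane has bounded density. Together with \eqref{bern}, applied conditionally on the $i$th candidate, this gives w.o.p.
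\[\mu_n\{|\ip{\theta_i}{\hat q}|\le v_i,\ \zeta_\theta\le L\delta\}\lesssim\frac{v_iL\delta}{\dist(\theta_i,\theta)} .\]
So changing the sign of that candidate changes $\mathcal L'$ by $O(L\delta^3/\dist(\theta_i,\theta))$. By \eqref{count1} the squares of these changes sum to $O(L^3w\delta^4)$. The bounded differences inequality shows that w.o.p.\ $\mathcal L'$ is within $o(\delta^2)$ of its mean. This proves the second half of \eqref{goal}.\qed

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Fix a unit vector $e$, write $x=\ip eq$, and put
\[M(x_0,t)=\int_{x>x_0}\frac{x-t}{|q-te|}\,d\mu(q).\]
Suppose that the hyperplane $x=x_0$ cuts the interior of the support. The geometric median of $\mu$ restricted to $\{x>x_0\}$ is $a(x_0)e$, where $a(x_0)>\max(0,x_0)$ is the unique zero of $M(x_0,\cdot)$. At this zero $M_t<0<M_{x_0}$.

\emph{Step 1: the median moves more slowly than the hyperplane.} We claim that, at this zero,
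\begin{equation}\label{slow}
M_{x_0}+M_t<0,\qquad\text{and hence}\qquad0<a'(x_0)<1 .
\end{equation}
The sum $M_{x_0}+M_t$ is obtained from $M$ by differentiating the density in the direction $e$. For the Gaussian, using $M=0$, it equals $-\int_{x>x_0}(x-t)^2|q-te|^{-1}d\mu<0$.

For the ball put $b=\sqrt{1-x^2}$, $z=|x-t|/b$, and
\[J(z)=\int_0^1u^{m-2}\sqrt{\frac{1+z^2}{u^2+z^2}}\,du,\qquad g(x)=\frac{b^{m-2}J(z)}{\sqrt{1+z^2}},\qquad\varrho(x)=\frac x{b^2J(z)} .\]
Up to a common positive factor, $M=\int_{x_0}^1(x-t)g\,dx$ and $M_{x_0}+M_t=-\int_{x_0}^1(x-t)\varrho g\,dx$. So it suffices to show that $\varrho(x)-\varrho(t)$ has the sign of $x-t$. This is clear for $x\le0$, and also for $x>t$ because $J(z)\le J(0)$. For $0<x<t$, the density $(m-2)u^{m-3}$ stochastically dominates the uniform one, and so
\[\frac{J(z)}{J(0)}\ge\int_0^1\frac{u\,du}{\sqrt{u^2+z^2}}\ge1-z>1-\frac{(t-x)(1+tx)}{tb^2}=\frac{x(1-t^2)}{tb^2}.\]
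This is the required inequality.

\emph{Step 2: regularity.} Let $p=t_1\theta$, $p'=-t_2\theta'$ and $x_0=(t_1-t_2)/2$, where $t_1,t_2\ge0$. Put $\tilde\alpha^2=|q|^2+t_1t_2$. Then
\[|q-p|^2-\tilde\alpha^2=2t_1(x_0-\ip\theta q),\qquad|q-p'|^2-\tilde\alpha^2=2t_2(\ip{\theta'}q-x_0).\]
Apply the identity in \eqref{dual} with $\mu$ and $\tilde\alpha$. The reduced costs depend only on $t_1$ and $t_2$. The last term vanishes when $\theta'=\theta$. For $t_1,t_2$ near $r$ it is $\gtrsim|\theta-\theta'|^2$, because both differences above are $\gtrsim|\theta-\theta'|$ on a wedge of measure $\gtrsim|\theta-\theta'|$. It therefore remains to study $F(t_1e,-t_2e)$.

At a minimizer each center is the median of its cell, so $2x_0=a(x_0)-a(-x_0)$. By \eqref{slow}, $x_0=0$ and $t_1=t_2=r:=a(0)$. The Hessian there has diagonal entries $-M_t-M_{x_0}/2$ and off-diagonal entries $M_{x_0}/2$. It is positive definite by \eqref{slow}. Away from $\mathcal O$, the function $F$ stays above its minimum by a positive amount, by compactness and because two centers are strictly better than one. This proves regularity.

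\emph{Step 3: the shape of $C$ for the Gaussian on $\RR^4$.} We have $C'(t)=M(x_0(t),t)$, where $x_0(t)=(t^2-r^2)/(2t)$. Also $x_0'(r)=1$, and $0<x_0'(t)<1$ for $t>r$. So \eqref{slow} gives $C''(r)<0$, and $C'<0$ on $(r,\infty)$.

For $t\le r$ write $t=re^{-v}$, $u=-x_0(t)=r\sinh v$ and $\ell=t+u=r\cosh v$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Insert $d^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-y^2d^2/2}dy$ into $M$, integrate over $q$, and put $y=\tan\vartheta$. The result is $C'(t)=\sqrt{2/\pi}\,(\phi(u)I_1-tI_2)$, where
\[I_1=\int_0^\infty\frac{e^{-\ell^2y^2/2}}{(1+y^2)^{5/2}}\,dy,\qquad I_2=\int_0^{\pi/2}\cos^4\vartheta\ e^{-t^2\sin^2\vartheta/2}\,\Phi(z)\,d\vartheta,\qquad z=\frac\ell{\cos\vartheta}-t\cos\vartheta\ge0 .\]
We show that $\Gamma=\log\big(tI_2/(\phi(u)I_1)\big)$ is strictly convex for $v\ge0$. For the rest of this step, primes on these quantities are derivatives in $v$, and $\EE_1$, $\EE_2$ are expectations for the normalized integrands.

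Integration by parts gives $\ell^2\EE_1y^4\le3\EE_1y^2$. Dropping the decreasing exponential factor gives $\EE_1y^2\le\frac12$. Hence
\[(\log I_1)''\le-(\ell^2+u^2)\EE_1y^2+\ell^2u^2\EE_1y^4\le u^2/2 .\]

Under the weight $\cos^4\vartheta$, the variable $X=\sin^2\vartheta-\frac14$ has mean $-\frac1{12}$ and second moment $\frac1{24}$. So $X_+-\frac12X_-=\frac34X+\frac14|X|$ has negative mean. Under the same weight $\tan^2\vartheta$ has mean $\frac13$. Since $\frac12\le\Phi(z)\le1$ and the exponential factor decreases in $\vartheta$, it follows that
\[\EE_2\sin^2\vartheta\le\tfrac14,\qquad\EE_2\cos^{-2}\vartheta\le\tfrac53 .\]
The ratio $\phi/\Phi$ is convex \cite{Sam}, so its derivative on $[0,\infty)$ is at least $-2/\pi$. Also $z'=u/\cos\vartheta+t\cos\vartheta$ and $z''=z\ge0$. Therefore
\[(\log I_2)''\ge-\EE_2\Big[2t^2\sin^2\vartheta+\frac2\pi z'^2\Big]\ge-\frac{10}{3\pi}u^2-\frac4\pi ut-\Big(\frac12+\frac3{2\pi}\Big)t^2 .\]
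Finally $(\log t-\log\phi(u))''=2u^2+2ut+t^2$. Combining the three bounds gives $\Gamma''>0$.

Since $\Gamma(0)=0$, the function $C$ has no interior local maximum on $(0,r)$. Sphere dominance now reduces to the single inequality $C(0)<C(r)$.

\emph{Step 4: comparison with the origin.} Put $f(t)=F(te,-te)$, which is convex on $[0,\infty)$, and
\[A(t)=\int\sqrt{|q|^2+t^2}\,d\mu=\frac12\Big[3t+(3-t^2)\frac{1-\Phi(t)}{\phi(t)}\Big].\]
Then $2(C(r)-C(0))=2A(0)-A(r)-f(r)$. The margin is small, so we evaluate $f$ by a series with an explicit error bound.

Put $z=t^2/4$ and $\mathsf D=z\,d/dz$. For a standard Gaussian vector $X\in\RR^3$,
\[g(t):=\EE\sqrt{t^2+|X|^2}=\sqrt{8/\pi}\ \mathsf K(z),\qquad\mathsf K(z)=ze^zK_1(z),\]
where $K_1$ is the modified Bessel function. This function satisfies $tg''-(3+t^2)g'+tg=0$. We have $f(t)=2\int_0^\infty g(x-t)\phi(x)\,dx$. Integrating the equation for $g$ against $\phi$, and using $x\phi=-\phi'$, gives
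\[tf''+(3+t^2)f'-tf=\sqrt{2/\pi}\,(2tg'-g).\]
The homogeneous solutions that are bounded at $0$ form a one-dimensional space. Therefore
\[f(t)=A(0)\,{}_1F_1(-\tfrac12;2;-2z)-\frac4\pi\,t\,Y,\qquad Y=\sum_{j\ge0}(a_j+b_j\lambda)z^j,\]
where $\lambda=\log(z/2)+\gamma_E$ and $\gamma_E$ is Euler's constant. The coefficients are determined by $\mathsf K=1+z+(\frac14+\frac\lambda2)z^2+\cdots$ and the recurrences
\[\mathsf D(\mathsf D-2)\mathsf K=z(2\mathsf D-1)\mathsf K,\qquad(2\mathsf D+1)(2\mathsf D+3)Y+8z\mathsf DY=(1-4\mathsf D)\mathsf K .\]
The first ones, with decimals rounded, are
\[\begin{array}{c|ccccccc}
j&0&1&2&3&4&5&6\\\hline
a_j&1/3&-1/5&1/140&19/756&0.02381&0.01128&0.00438\\
b_j&0&0&-1/10&-13/210&-0.03234&-0.01214&-0.00396
\end{array}\]
The coefficient of $z^4$ in $\mathsf K$ is $-\frac{31}{192}+\frac5{16}\lambda$. Induction in the recurrences shows, for all $j\ge4$, that the two coefficients of order $j$ in $\mathsf K$ have absolute sum at most $\frac12$, and that $|a_j|+|b_j|\le\frac15$. At $t_0=0.7605$ the omitted terms therefore contribute less than $2\cdot10^{-5}$ to $f$ and to $f'$.

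At $t_0$ the partial sums give $Y=0.309351$ and $(tY)'=0.267765$. The hypergeometric series is $1+\frac z2-\frac{z^2}{12}+\frac{z^3}{48}-\frac{z^4}{192}+\cdots$. Multiplied by $A(0)$, it has value $2.012723$ and $t$-derivative $0.341093$. Consequently
\[f'(t_0)>10^{-4},\qquad f(t_0)<1.71321,\qquad A(t_0)<2.04648,\qquad2A(0)=\tfrac32\sqrt{2\pi}>3.75994 .\]
The first inequality gives $r<t_0$. So $A(r)+f(r)\le A(t_0)+f(t_0)<3.75970<2A(0)$, as required.\qed

\section{Proof of Proposition \ref{prop:three}}\label{app:three}

Formula \eqref{cy} defines $c_y$ for any compactly supported measure $y$ of mass $k$. Such a measure, if carried by the support of $\mu$, can be approximated by measures on sample points. All costs are $1$-Lipschitz in the client, and $\mu_n\to\mu$ in the Wasserstein distance. So it suffices to find $y$ with $\mu c_y$ smaller than the cost of the best $k$ centers $c_1,\dots,c_k$ for $\mu$. Suppose that there is no such $y$.

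\emph{Step 1: the shape of the optimum.} Let $\bar y$ be the average of $y^0=\sum_i\delta_{c_i}$ over all rotations. By convexity it is optimal too. Choose a maximizer $\bar\alpha(|q|)$ in \eqref{cy} for $\bar y$. The bracket in \eqref{cy} is affine in $y$, so with this threshold it has the same integral for $y^0$ as for $\bar y$. Hence $\bar\alpha$ is also a maximizer for $y^0$. Thus, on almost every sphere in the support, $\bar\alpha(|q|)$ lies between the distances from $q$ to its nearest and second nearest centers.

Suppose that the cells of $c_i$ and $c_j$ share a facet inside the support. On this facet $|q-c_i|=|q-c_j|=\bar\alpha(|q|)$, which forces $c_i$ and $c_j$ to be orthogonal to the facet. They cannot lie on the same open ray, since moving $q$ along its sphere toward that ray would bring both distances below $\bar\alpha$. So adjacent centers lie on opposite rays, or one of them is the origin.

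The adjacency graph is connected and $k\ge3$, so some center is the origin. Then no two other centers are adjacent. Each of them has the form $te$, with cell $\{x>t/2\}$ and $t=a(t/2)$ in the notation of Appendix~\ref{app:examples}. By \eqref{slow}, they all have the same norm $t$.

\emph{Step 2: an improving direction.} In $\bar y$, move mass $\varepsilon$ from the origin uniformly onto the sphere of radius $t$. A client with $|q|<t/2$ loses $\varepsilon(t-2|q|)+o(\varepsilon)$. A client with $|q|>t/2$ uses the origin with weight strictly between $0$ and $1$, because finitely many caps smaller than a hemisphere cannot tile a sphere. It can therefore use all the new mass that is closer than the origin. The derivative of the cost at $\varepsilon=0$ is
\begin{equation}\label{deriv}
\int(t-2|q|)_+\,d\mu-\int(|q|-|q-te|)_+\,d\mu .
\end{equation}
We show that it is negative, which is a contradiction.

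For the ball, $t\le2/3$. Otherwise reflection in $x=t$ would map the part of the cell with $x>t$ properly into the rest of the cell, giving $M(t/2,t)<0$. So the ball of radius $t/2$ about $te$ lies in the support. On it $|q|-|q-te|>t-2|q-te|$ almost everywhere, and \eqref{deriv} is negative.

For the Gaussian, the equation $M(t/2,t)=0$ reads
\[\int_0^\infty j(u)\,u\,\big[\phi(t+u)-\phi(t-u)\one_{u<t/2}\big]du=0,\]
where $j(u)=\EE(u^2+|X|^2)^{-1/2}$ and $X$ is standard Gaussian in $\RR^{m-1}$. The function $j$ decreases, and the bracket changes sign once, from negative to positive. So the integral without $j$ is nonnegative. This says that $t\le\EE[x\mid x>t/2]\le t/2+\sqrt{2/\pi}$, and hence $t<1.6$.

Bounding the density by its maximum, the first integral in \eqref{deriv} is at most
\[\frac t{m+1}\cdot\frac{(t^2/8)^{m/2}}{\Gamma(m/2+1)}<\frac{0.052\,t}{m+1},\]
where $\Gamma$ is now the gamma function. By Jensen's inequality, the second is at least
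\[t\,\EE\frac{(x-0.8)_+}{\sqrt{x^2+m-1}}\ge\frac{t\,\PP(x>1.3)}{2\sqrt{m+1}}>\frac{0.048\,t}{\sqrt{m+1}} .\]
So \eqref{deriv} is negative in this case as well.\qed

\end{document}
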